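# Pinning Examples for a Basis-Free Proof of Constrained Shapley Value Uniqueness

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained Shapley value (CSV) scores $n$ candidate examples for a prompt using only the utilities of sets of at most $k$ examples. Liang et al. justify it by a uniqueness theorem with four axioms. One axiom divides the utility of the full candidate set, which is unavailable when $k<n$, so the statement needs a correction. The amount divided must be the mean gain of a $k$-set over the empty set, times the scale constant of CSV. We give a short, self-contained proof of the corrected theorem for all real-valued utilities and all $1\le k\le n$. Uniqueness follows from one cancellation: subtracting from a game the two games in which one of two examples is always present makes those examples symmetric. The proof needs no basis of games, Möbius inversion, or homogeneity assumption.**

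***Index Terms*—Constrained Shapley value, Axiomatic characterization, In-context example selection**

## I. Introduction

A prompt for a language model has room for only a few examples. A score for candidate examples should therefore depend only on how small sets of them perform.

**The constrained Shapley value.** Liang et al. [1] obtain such a score by truncating Shapley's formula [2] at sets of size $k$. Their main structural result, Proposition 1 of [1], asserts that this score is the only one with four Shapley-type properties. That theorem is our subject. We do not treat their sampling algorithms.

**A necessary correction.** One of the properties asks the scores to sum to $U(D)$, the utility of all $n$ candidates. For $k<n$ this number is undefined, and supplying it as extra data makes the statement false.

**Example 1:** *Let $k<n$, $U(D)=1$, and $U(S)=0$ for every other set $S$. No example changes the utility of a set with fewer than $k$ elements. The zero element property then makes every score $0$, so the scores cannot sum to $U(D)$.*

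Only one total can make the theorem true, namely the one that CSV distributes. Up to normalization, it is the total used by Sharma, Jain, and Dhamal [3].

**Limitations of existing proofs.** The usual proofs expand a game in a basis and determine the value on each basis game. With unanimity games [2], [3], one must prove that they span. With indicator games [4], [5], the expansion is immediate, but their values require a recursion. Pintér [6] avoids a basis by constructing chains of increasingly symmetric games.

**Contributions.** We make just two players symmetric at a time, which takes only a subtraction.

(i) We prove uniqueness in one paragraph, for any prescribed total and under the weak form of symmetry stated in [1]. The induction follows Myerson [7]. Our addition is Equation 3, which lets it run directly from the four axioms.

(ii) We verify the axioms for CSV with the corrected total. We also show that the statement of [1] holds as printed on the class of all utilities whose CSV scores do sum to $U(D)$.

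## II. Preliminaries

### A. Games and Values

Let $D=\{1,\dots,n\}$ be the set of candidate examples, or *players*. Fix $c>0$ and $1\le k\le n$. A larger $k$ imposes the same constraint as $k=n$. We write $S+i$ for $S\cup\{i\}$, also when $i\in S$.

**Definition 1.** *(Game, Value Function): A game is a real function $U$ on the subsets of $D$ of size at most $k$. A value function $F$ assigns a vector $F(U)\in\mathbb R^n$ to every game.*

The zero-shot utility $U(\emptyset)$ may be nonzero.

**Definition 2.** *(Constrained Shapley Value [1]):*

$$
CSV_i(U)=\frac cn\sum_{S\subseteq D\setminus\{i\},\ |S|<k}\frac{U(S+i)-U(S)}{\binom{n-1}{|S|}}. \tag{1}
$$

Let $\mu_s(U)$ be the mean of $U$ over the sets of size $s$, and put

$$
\tau_k(U)=c\,\bigl(\mu_k(U)-U(\emptyset)\bigr). \tag{2}
$$

In the classical case, where $k=n$, $c=1$ and $U(\emptyset)=0$, this equals $U(D)$.

### B. Problem Statement

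We consider the following properties, each required for all games and players.

**Symmetry:** If $U(S+i)=U(S+j)$ for all $S\subseteq D$ with $|S|<k$, then $F_i(U)=F_j(U)$.

**Efficiency with total $\tau$:** $\sum_i F_i(U)=\tau(U)$, where $\tau$ is a prescribed real function of the game.

**Additivity:** $F(U+V)=F(U)+F(V)$.

**Zero element:** If $U(S+i)=U(S)$ for all $S\subseteq D$ with $|S|<k$, then $F_i(U)=0$.

In [1], efficiency is called "Additivity" and additivity is called "Balance". Symmetry is stated as in [1], where $S$ may contain $i$ or $j$. The *usual symmetry* axiom tests only sets that avoid both players, and so demands more of $F$. We prove uniqueness under the weaker axiom and existence under the stronger one, which covers both readings.

**Proposition 1.** *(Constrained Shapley Value Uniqueness):*

*(a) For any total $\tau$, at most one value function has the four properties.*

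*(b) CSV has the four properties with total $\tau_k$, and it also satisfies usual symmetry.*

*Hence CSV is the only value function that has the four properties with total $\tau_k$.*

By (b), CSV fails efficiency for every other total, so the correction is forced.

## III. CSV Characterization

We prove part (a) in Section III-A and part (b) in Section III-B. Section III-C covers other conventions for the domain and is not needed for Proposition 1.

### A. Pinning-Based Uniqueness

Let $G$ be the difference of two value functions that have the four properties with the same total. Then $G$ satisfies symmetry, additivity and zero element, and its coordinates always sum to $0$. For a function $V$ on all subsets of $D$, let $G(V)$ mean $G$ of its restriction to sets of size at most $k$.

Given a game $U$, extend it by $0$ to the larger sets, and define

$$U_T(S)=U(S\cup T)\qquad(S,T\subseteq D).$$

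Thus $U_T$ is the utility when the examples in $T$ are *pinned* to the prompt, and $U_\emptyset=U$.

*Proof of Proposition 1(a).* Suppose $G(U)\ne0$, and take a maximal set $T$ with $G(U_T)\neq0$. Every $i\in T$ is a zero element of $U_T$, so $G_i(U_T)=0$. For distinct $i,j\notin T$, put $W=U_T-U_{T+i}-U_{T+j}$. Additivity and the maximality of $T$ give $G(W)=G(U_T)$. Since $U_T$ and $U_{T+i}$ agree on all sets containing $i$, and likewise for $j$, every $S$ satisfies

$$
W(S+i)=-U(S\cup T\cup\{i,j\})=W(S+j). \tag{3}
$$

Symmetry now gives $G_i(U_T)=G_j(U_T)$. The vector $G(U_T)$ is thus zero on $T$ and constant outside $T$. Its coordinates sum to $0$, so it is the zero vector, a contradiction. □

### B. Properties of CSV

This half is the standard verification, with the telescoping sum stopped at size $k$.

*Proof of Proposition 1(b).* Additivity and zero element hold term by term in Equation 1.

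Suppose $U(S+i)=U(S+j)$ for all $S$ with $|S|<k$ that avoid $i$ and $j$. Then exchanging $i$ and $j$ leaves $U$ unchanged, and it carries the sum for $CSV_i(U)$ to the sum for $CSV_j(U)$. This proves usual symmetry, and hence symmetry.

For efficiency, fix $s<k$. There are $n\binom{n-1}{s}$ pairs $(i,S)$ with $|S|=s$ and $i\notin S$. Their contribution to $\sum_i CSV_i(U)$ is therefore $c$ times the mean of $U(S+i)-U(S)$ over these pairs. For a uniformly random pair, $S$ is a uniform $s$-set and $S+i$ is a uniform $(s+1)$-set. Hence

$$
\sum_i CSV_i(U)=c\sum_{s=0}^{k-1}\bigl(\mu_{s+1}(U)-\mu_s(U)\bigr)=\tau_k(U).\qquad\square
$$

### C. Other Domains

**Proposition 2.** *(Normalized and Literal Forms): CSV is the only value function with the four properties in each of the following settings.*

*(a) The domain is the class of games with $U(\emptyset)=0$, and the total is $\tau_k$.*

*(b) The domain is the class of functions $U:2^D\to\mathbb R$ with $U(D)=\tau_k(U)$, and the total is $U(D)$.*

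*Proof.* Section III-B applies unchanged. Section III-A needs only a map $V\mapsto G(V)$ on all set functions that satisfies symmetry, additivity and zero element, and whose coordinates sum to $0$. To obtain it, we move $V$ into the domain before applying the difference of the two value functions. In (a), subtract the constant $V(\emptyset)$ and restrict. In (b), add the constant $\tau_k(V)-V(D)$, which does not change $\tau_k(V)$. Both operations are additive in $V$ and preserve the hypotheses of symmetry and zero element. □

Part (b) uses the axioms as printed in [1]. Its domain cannot be enlarged, since CSV violates the printed efficiency axiom on every other set function.

Under usual symmetry, we can delete players instead of pinning them. This gives a constrained form of the additive case of Neyman's theorem [8].

**Proposition 3.** *(Uniqueness from a Single Game): Fix a game $U$, put $U^T(S)=U(S\setminus T)$, and let $\mathcal A$ be the additive group generated by the games $U^T$ for $T\subseteq D$. Suppose $F:\mathcal A\to\mathbb R^n$ satisfies usual symmetry, additivity, zero element, and efficiency with total $\tau_k$. Then $F=CSV$ on $\mathcal A$.*

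*Proof.* Let $G=F-CSV$. If $G$ is nonzero on some generator, take a maximal $T$ with $G(U^T)\ne0$. Members of $T$ are zero elements of $U^T$. For distinct $i,j\notin T$, the game $W=U^T-U^{T+i}-U^{T+j}$ lies in $\mathcal A$ and has $G(W)=G(U^T)$. It satisfies $W(S+i)=-U(S\setminus T)=W(S+j)$ whenever $|S|<k$ and $S$ avoids $i$ and $j$. As before, $G(U^T)$ is zero on $T$, constant outside $T$, and sums to $0$, a contradiction. □

## IV. Comparison of Proofs

**Competitors.** Table I lists what each uniqueness argument has to establish. The proof of [1] is deferred to a technical report that we have not seen. For [3], we rely on the proof outline in its main text. The proofs in [2] and [4]–[6] concern games without a size constraint, and [6] assumes marginality in place of additivity and zero element.

TABLE I: Steps in the uniqueness proofs

| Method | Preparation | Determination of the value |
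|---|---|---|
| Unanimity games [2], [3] | Prove that the games span, then expand $U$ | Evaluate each scaled basis game |
| Indicator games [4], [5] | Expand $U$ | Reverse induction, in [5] with a base case and two recursions |
| Symmetrizing chains [6] | Construct each game in the chain and prove it well defined | Work backward along the chains |
| **Pinning** | Extend $U$ by zero | Apply Equation 3 at a maximal set |

**What is removed.** The classical proofs are already short, and our choice of a maximal set is still an induction. The saving is that this induction is the whole argument. No game is expanded, no coefficient is computed, and there is no separate base case. The auxiliary game $W$ has three terms for every $n$ and $k$.

**Impact of the symmetry axiom.** The basis proofs treat two members $i,j$ of a set $R$ as symmetric in the game $\mathbf 1[S\supseteq R]$ or $\mathbf 1[S=R]$. For $2\le|R|\le k$, they fail the test printed in [1]: at $S=R\setminus\{i\}$, adding $i$ gives $1$ and adding $j$ gives $0$. Those proofs must therefore be adapted before they yield Proposition 1(a). Equation 3 holds for every $S$ and needs no adaptation.

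## V. Related Work

**Size-constrained values.** CSV and its four axioms come from [1]. The $K$-Shapley value of Sharma et al. [3] equals CSV with $K=k$ and $c=n/k$. They characterize it on games with $U(\emptyset)=0$ by symmetry, linearity, the null player axiom, and an efficiency axiom whose total is Equation 2. The corrected characterization is thus essentially known, and our contribution is its proof.

**Uniqueness of the Shapley value.** The unconstrained theorem is Shapley's [2]. Dubey [4] gave another proof, and Skibski et al. [5] use indicator games to extend the theorem to games with externalities. Young [9] replaced additivity and the null player axiom by a condition on marginal contributions, and Pintér [6] reproved that result. Neyman [8] showed that the axioms need hold only on the group generated by the subgames of one game. It is also known that symmetry can be weakened in the unconstrained theorem; see Béal and Navarro [10].

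**Balanced contributions.** The closest earlier argument is Myerson's [7]. He assumes that removing $j$ changes the reward of $i$ by as much as removing $i$ changes the reward of $j$. Induction then fixes all differences between rewards, and efficiency fixes the rewards themselves. We borrow this pattern. Béal et al. [11] study versions of his axiom in which a player is made null instead of being removed, which is the operation in Proposition 3. Adding a game in which two players are symmetric preserves the difference of their rewards; this is van den Brink's fairness property [12].

Equation 3 connects these ideas. With $T=\emptyset$, it shows that symmetry, additivity and zero element imply

$$F_i(U)-F_i(U_{\{j\}})=F_j(U)-F_j(U_{\{i\}}),$$

which is Myerson's condition with pinning in place of removal. We know of no earlier uniqueness proof based on this cancellation, although so elementary an identity may have been noticed before.

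## VI. Conclusion

We proved that CSV is the only value function satisfying symmetry, additivity, zero element, and efficiency with total $c(\mu_k(U)-U(\emptyset))$. This total is the one change to the statement of [1], and the change is unavoidable. The uniqueness proof consists of a maximal pinned set and a three-term cancellation. For $k=n$, $c=1$ and $U(\emptyset)=0$, it also proves the classical uniqueness theorem for the Shapley value on the class of all games.
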